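# The Price of Diagonalizability in Observability Blocking for Functional Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—A set of nodes of a linear network is a blocking set if the remaining nodes do not determine a given private functional of the state. We ask how many states a diagonalizable system, with one scalar output per node, needs in order to have the same blocking sets as a given $n$-node network. If the geometric multiplicities of the network are at most a fixed $k\ge2$, the worst-case answer is $\Theta(n^k/\log n)$. Without a multiplicity bound it is $2^{\Theta(n)}$, and exponential growth already occurs for unweighted leader–follower consensus networks. The same orders hold if Jordan blocks up to any fixed size are permitted, and for the number of PBH-type rank tests, with one row per sensor, needed to describe all blocking sets. The lower bounds rest on an exact characterization of the graphs whose edges can be the minimal revealing sets of a system with one eigenvalue and Jordan blocks of bounded size. For every graph and every fixed block size, we also determine the logarithm of the number of states required, up to a factor $O(\log^2 n)$ and an additive $O(\log n)$.

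**Index Terms**—Observability blocking, functional observability, Jordan structure, PBH test, secret sharing

## I. Introduction

What an eavesdropper can learn about a dynamic network depends on the nodes it measures. This has led to privacy mechanisms that act on observability, through the design of the communication graph [1] or of local feedback [2]. Zhang, Cheng and Xia [3] proposed to protect a linear functional of the state by withholding a set of nodes from all measurement. We call a set that achieves this a *blocking set*. They proved that finding a smallest one is NP-hard. They also gave a polynomial-time algorithm for diagonalizable state matrices with known eigenvectors and bounded geometric multiplicities.

Diagonalizability enters [3] through a Popov–Belevitch–Hautus (PBH) criterion, originating in [4], that uses one rank test per eigenvalue and one row per sensor. This criterion can fail when there are nontrivial Jordan blocks. It remains valid under an extra condition on the functional [5], and criteria for arbitrary matrices were obtained in [6], [7] by giving each sensor several rows. These results decide whether one given set is a blocking set. They do not tell us whether Jordan blocks create new *families* of blocking sets.

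Something is known about these families in the diagonalizable case. With distinct eigenvalues they are governed by eigenvector supports, as in minimal controllability [8]. At a repeated semisimple eigenvalue, the outputs form an ideal linear secret sharing scheme, that is, one in which the secret and every share are single scalars. Brickell and Davenport [9] showed that the edges of a connected graph are the minimal authorized sets of an ideal scheme exactly when the graph is complete multipartite.

This paper asks whether diagonalizability can be assumed without loss of generality. Given a network, is there a diagonalizable system of comparable size with the same blocking sets? When the whole state is private, the answer is yes, and no extra states are needed. To our knowledge, the question has not been considered for general functionals.

Our contributions are as follows. First, we extend the Brickell–Davenport classification to Jordan blocks of any size $d$: a graph can be realized with one eigenvalue exactly when it avoids two explicit induced subgraphs (Theorem 1). Second, for $n$-node networks with geometric multiplicities at most a fixed $k\ge 2$, we show that $\Theta(n^k/\log n)$ states are sufficient and in the worst case necessary (Theorem 2). The same number of PBH-type tests is needed to repair the criterion of [3] while keeping one row per sensor (Corollary 1). Third, we show that for arbitrary graphs the number of mutually nonadjacent copies of the two forbidden subgraphs controls the number of states (Theorem 3). Finally, we give an unweighted consensus network for which every equivalent diagonalizable system has at least $2^{(n-1)/6}$ distinct eigenvalues.

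Section II states the problems, and Section III reduces them to individual eigenvalues. Section IV treats one eigenvalue, and Section V proves the general bounds. The consensus example is in Section VI, and Section VII lists what remains open.

*Notations:* We write $[n]=\{1,\dots,n\}$. The matrix $C_T$ consists of the rows of $C$ indexed by $T$, and $\mathbf{col}$ stacks matrices. Graphs are finite, simple and nonempty. The subgraph of $G$ induced by $U$ is $G[U]$, and $\mathcal N[v]$ consists of $v$ and its neighbors. An independent set is a vertex set containing no edge. The path on four vertices is $P_4$.

## II. Problem Formulation

A *system on a finite set $V$* is a triple of real matrices $(A,C,F)$, describing
$$\dot x=Ax,\qquad y_v=c_vx\quad(v\in V),\qquad z=Fx,$$
where $c_v$ is row $v$ of $C$ and $F\neq0$. Known inputs do not affect what follows and are omitted. The *order* of the system is the dimension of $x$. Its *index* is the size of the largest Jordan block of $A$, so index one means diagonalizable over $\mathbb C$. An *$n$-node network* is a system with $V=[n]$ and $C=I_n$.

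The outputs in $T\subseteq V$ determine $z$, that is, $(A,C_T,F)$ is functionally observable, if and only if every row of $F$ lies in
$$\mathcal O(T)=\operatorname{span}\{c_vA^i: v\in T,\ i\ge0\};$$
see [5, Theorem 1].

**Definition 1.** A set $T\subseteq V$ is *revealing* if every row of $F$ lies in $\mathcal O(T)$, and *safe* otherwise. A *blocking set* is the complement of a safe set. Two systems on $V$ are *equivalent* if they have the same safe sets.

**Remark 1.** The blocking sets of a network are the feasible solutions of the vector-wise protection problem in [3]. Two systems are equivalent exactly when their minimum blocking costs agree for all nonnegative node costs. Indeed, $S$ is a blocking set if and only if the minimum cost is zero when the nodes of $S$ cost zero and the others cost one.

**Problem 1.** Determine the least number $\Pi_d(n,k)$ such that every $n$-node network with geometric multiplicities at most $k$ is equivalent to a system of index at most $d$ and order at most $\Pi_d(n,k)$.

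The new system may have any spectrum, multiplicities, output rows and functional. We call $\Pi_1(n,k)$ the price of diagonalizability.

**Remark 2.** For $F=I_n$, order $n$ always suffices. By the classical PBH test, $T$ is safe exactly when some eigenvector vanishes on $T$. Hence restricting the network to the span of the real and imaginary parts of its eigenvectors gives an equivalent diagonalizable system.

We approach Problem 1 through privacy requirements that are specified by pairs of nodes.

**Definition 2.** A system on the vertex set of a graph $G$ *realizes* $G$ if its safe sets are the independent sets of $G$.

**Problem 2.** For $d\in\{1,2,\dots,\infty\}$, which graphs are realized with one eigenvalue and index at most $d$? With any number of eigenvalues, what is the least order $\operatorname{ord}_d(G)$ of a realization of index at most $d$?

## III. Functional Observability and Modes

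This section recasts the eigenvalue-wise description of functional observability [6], [7] in the form we need.

**Definition 3.** A *mode* on $V$ consists of a finite-dimensional complex vector space $M$, a nilpotent operator $J$ on $M$, and vectors $f$ and $c_v$ $(v\in V)$ in $M$. Let $\langle X\rangle$ be the smallest $J$-invariant subspace containing $X$, and put $M(T)=\langle c_v:v\in T\rangle$. The set $T$ is *safe* in the mode if $f\notin M(T)$. The *index* of the mode is the least $D\ge1$ with $J^D=0$, and its *width* is $\dim\ker J$. A mode is *real* if all its data are real in some basis.

We use two standard facts.

- **(F1)** If $\varphi$ is a polynomial with $\varphi(0)\ne0$, then $\varphi(J)$ has an inverse that is a polynomial in $J$. Consequently, the invariant subspaces of a cyclic subspace $\langle c\rangle$ are the spaces $\langle J^ic\rangle$. They form a chain with at most $D$ nonzero members.
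- **(F2)** For every invariant subspace $W$, we have $\dim W/JW=\dim(W\cap\ker J)$.

**Lemma 1.** Every system has a collection of modes, one for each distinct eigenvalue $\lambda$, such that a set is safe if and only if it is safe in at least one mode. The width and index of the mode at $\lambda$ are the geometric multiplicity and largest Jordan block size of $\lambda$. Conversely, any finite nonempty collection of real modes with $f\neq0$ arises in this way from a system with a scalar functional, whose order is the sum of their dimensions.

*Proof:* For each safe $T$, the row vectors $\gamma$ with $\gamma F\in\mathcal O(T)$ form a proper subspace. Choose $\gamma$ outside these finitely many subspaces. Replacing $F$ by $f=\gamma F$ preserves the safe sets.

Decompose the complex row space into the generalized left eigenspaces $M_\lambda$ of $A$. On $M_\lambda$, let $J$ be right multiplication by $A-\lambda I$, and take the components of $f$ and of the $c_v$. The projections onto the $M_\lambda$ are polynomials in $A$. Hence the complexification of $\mathcal O(T)$ is $\bigoplus_\lambda M_\lambda(T)$, which proves the first part.

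For the converse, write the operators $J_j$ as real matrices acting on rows. Take $A$ block diagonal with blocks $\lambda_jI+J_j$, for distinct real $\lambda_j$, and concatenate the vectors. $\square$

**Lemma 2.** Any mode can be replaced by one with $Jf=0$, the same safe sets, and no larger width or index.

*Proof:* Pass to $M/\langle Jf\rangle$. The index does not increase, and neither does the width $\dim M/JM$. If $f\in M(T)+\langle Jf\rangle$, then $(1-J\varphi(J))f\in M(T)$ for some polynomial $\varphi$. By (F1), $f\in M(T)$. $\square$

The next lemma turns systems into networks at an additive cost.

**Lemma 3.** Consider a system of order $N$ on $V$ with a scalar functional, and let $n\ge N+|V|$. There is an $n$-node network, with $V$ among its nodes, that has the same safe subsets of $V$. Its Jordan form is that of the system together with $n-N$ new simple eigenvalues.

*Proof:* Add states $\dot w=\Lambda w$, where $\Lambda$ is real diagonal with $n-N$ distinct entries outside the spectrum of $A$. Pad $C$ with zero rows until it has $n-N$ rows. Take the entries of $Cx+w$ and of $x$ as node variables, and keep the functional $Fx$. In the coordinates $(x,w)$, the old modes are unchanged on $V$. The functional has zero component in each new mode, so the new modes have no safe sets. $\square$

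## IV. Realization with One Eigenvalue

In this section we answer the first part of Problem 2. Let $H_D$ be the graph on $a_1,\dots,a_D,b_1,\dots,b_D$ in which the $a_i$ are pairwise nonadjacent, the $b_i$ are pairwise adjacent, and $b_i$ is adjacent to $a_j$ exactly when $i\le j$. Thus $H_1$ is an edge, and $H_2$ is a triangle with a pendant edge. The maximal independent sets of $H_D$ are
$$K_i=\{a_1,\dots,a_{i-1},b_i\}\quad(i\in[D]),\qquad K_{D+1}=\{a_1,\dots,a_D\}.\tag{1}$$

**Definition 4.** For finite $d$, a *$d$-obstruction* is a copy of $P_4$ or of $H_{d+1}$. An *$\infty$-obstruction* is a copy of $P_4$.

**Lemma 4** (Seinsche [10]). If a graph with at least two vertices has no induced $P_4$, then it or its complement is disconnected.

The next lemma identifies the part of the information at $v$ that is used when $v$ cooperates with $w$.

**Lemma 5.** Suppose a mode with $Jf=0$ realizes $G$. To each ordered pair of adjacent vertices $(v,w)$ one can assign a nonzero invariant subspace $Y(v,w)\subseteq\langle c_v\rangle$ such that

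(i) $f\in Y(v,w)+Y(w,v)$;

(ii) $Y(v,w)=Y(v',w)$ whenever $v$ and $v'$ are nonadjacent neighbors of $w$.

*Proof:* Let $v,v'$ be neighbors of $w$ that are equal or nonadjacent. Edges are revealing, so there are decompositions
$$f=y+z=y'+z',\qquad y\in\langle c_v\rangle,\quad y'\in\langle c_{v'}\rangle,\quad z,z'\in\langle c_w\rangle .$$
Take any such decompositions. By (F1) and symmetry, we may assume $z'=\varphi(J)z$ for a polynomial $\varphi$. Since $Jf=0$,
$$y'-\varphi(J)y=(1-\varphi(0))f .$$
The left side lies in $M(\{v,v'\})$, and $\{v,v'\}$ is safe. Hence $\varphi(0)=1$ and $y'=\varphi(J)y$, so $\langle y'\rangle=\langle y\rangle$.

The case $v=v'$ shows that $Y(v,w)=\langle y\rangle$ is well defined, which gives (i). The other case gives (ii). Finally, $y\neq0$ because $\{w\}$ is safe. $\square$

**Theorem 1.** Let $d\in\{1,2,\dots,\infty\}$. A graph $G$ on $n$ vertices is realized by a single mode of index at most $d$ if and only if it has no induced $d$-obstruction. In that case the mode can be chosen real and of dimension at most $n$.

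*Proof:* A mode realizing $G$ restricts to a mode realizing each induced subgraph. For necessity it is therefore enough to rule out the obstructions themselves. By Lemma 2, assume $Jf=0$.

Suppose the mode realizes the path $v_1v_2v_3v_4$. Lemma 5 gives
$$f\in Y(v_2,v_3)+Y(v_3,v_2)=Y(v_4,v_3)+Y(v_1,v_2)\subseteq M(\{v_1,v_4\}).$$
This is impossible, since $\{v_1,v_4\}$ is independent.

Suppose the mode realizes $H_D$, and put $Y_i=Y(a_D,b_i)$ for $i\in[D]$. By (ii), $Y_i=Y(a_i,b_i)\subseteq\langle c_{a_i}\rangle$. If $Y_i=Y_j$ with $i<j$, then (i) gives $f\in M(\{a_i,b_j\})$, although $a_i$ and $b_j$ are nonadjacent. Thus $\langle c_{a_D}\rangle$ has $D$ distinct nonzero invariant subspaces. By (F1), the index is at least $D$.

For sufficiency, assume $G$ has no induced $d$-obstruction. We define *clusters* recursively. The top clusters are the connected components of $G$ with at least two vertices. The *parts* of a cluster $Q$ are the components of the complement of $G[Q]$. There are at least two parts by Lemma 4. For each part $R$, the components of $G[R]$ with at least two vertices are the *children* of $Q$, and they are again clusters.

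The clusters are distinct sets of size at least two, and any two are nested or disjoint. Hence there are at most $n-1$ of them. Two vertices are adjacent if and only if they lie in different parts of some cluster. For the "only if" direction, take the smallest cluster containing both: if they were in the same part, they would lie in a common child.

Consider a chain $Q_1\supset\dots\supset Q_L$ in which each cluster is a child of the preceding one. For $i<L$, let $R_i$ be the part of $Q_i$ containing $Q_{i+1}$. The complement of $G[R_i]$ is connected, so $G[R_i]$ is disconnected by Lemma 4. Choose $a_i\in R_i\setminus Q_{i+1}$ and $b_i\in Q_i\setminus R_i$, and choose an edge $a_Lb_L$ in $Q_L$. For $i<L$, the vertex $b_i$ is adjacent to $a_i$ and to all of $Q_{i+1}$, whereas $a_i$ has no neighbor in $Q_{i+1}$. The chosen vertices therefore induce $H_L$, so $L\le d$.

Let $M$ have a basis consisting of $f$ and one vector $g_Q$ for each cluster. Number the parts of each cluster, and put
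$$y(Q,v)=g_Q+jf\qquad\text{if $v$ lies in the $j$th part of $Q$.}$$
Set $Jf=0$, and $Jg_Q=0$ for top clusters. If $Q$ is a child of $Q'$, set $Jg_Q=y(Q',v)$, which is the same for all $v\in Q$. The bound on chains shows that the index is at most $d$. Let $c_v=y(Q,v)$ for the smallest cluster $Q$ containing $v$, and let $c_v=0$ if there is none.

Applying $J$ repeatedly to $c_v$ produces $y(Q,v)$ for all clusters $Q\ni v$. Hence $M(T)$ is spanned by the vectors $y(Q,v)$ with $v\in T\cap Q$. This span contains $f$ exactly when $T$ meets two parts of one cluster, that is, when $T$ contains an edge. $\square$

**Remark 3.** For $d=1$ these graphs are the disjoint unions of complete multipartite graphs, in agreement with [9]. For $d=\infty$ they are all graphs without an induced $P_4$, known as cographs. Covering a graph by complete multipartite graphs and issuing one share for each is standard in secret sharing [11]. In the construction above, a Jordan chain packs all the shares of a node into one scalar signal.

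## V. Bounds on the Order

### A. A product bound

Different eigenvalues can only combine their safe sets by taking a union of families. As a result, the costs of mutually nonadjacent obstructions multiply.

**Lemma 6.** Let $G_1,\dots,G_m$ be graphs on disjoint subsets of $V$. For each $j$, let $\mathcal K_j$ be a family of independent sets of $G_j$, and let $h_j\geq1$ be an integer with the following property.

$(*)$ For any $h_j+1$ members of $\mathcal K_j$, there is an induced $d$-obstruction in $G_j$ each of whose independent sets lies in one of those members.

Suppose $q$ modes on $V$ have index at most $d$, and no edge of any $G_j$ is safe in any of them. Suppose also that every union $T_1\cup\dots\cup T_m$ with $T_j\in\mathcal K_j$ is safe in at least one of them. Then
$$q\ge\prod_{j=1}^m\frac{|\mathcal K_j|}{h_j}.$$

*Proof:* If $h_j+1$ members of $\mathcal K_j$ were safe in one mode, that mode would realize the obstruction given by $(*)$, contrary to Theorem 1. Subsets of safe sets are safe, so at most $\prod_jh_j$ of the unions are safe in any one mode. There are $\prod_j|\mathcal K_j|$ unions. $\square$

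### B. Bounds for Problem 1

For the upper bound we split each mode into two-dimensional modes with $J=0$. A *sunflower* is a nonempty family of sets whose pairwise intersections all equal one set, its *core*. A family with one member is a sunflower whose core is that member.

**Lemma 7.** For every sunflower $T_1,\dots,T_p\subseteq V$, there is a real two-dimensional mode with $J=0$ whose safe sets are the sets contained in some $T_j$.

*Proof:* Take $f=(0,1)$. Put $c_v=0$ on the core, $c_v=(1,j)$ on the rest of $T_j$, and $c_v=f$ outside $\bigcup_jT_j$. $\square$

**Lemma 8.** Let $2\le k\le n$ and $\beta=\sum_{j=0}^{k-2}\binom nj$. For a mode on $n$ elements with width at most $k$ and index at most $D$, the family of maximal safe sets is a union of at most $2Dn\beta/\ln n$ sunflowers.

*Proof:* By Lemma 2, assume $Jf=0$. If the empty set is a maximal safe set, it is the only one and the claim holds. Otherwise, let $T\neq\emptyset$ be a maximal safe set. Maximality gives
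$$T=\{v:c_v\in M(T)\}.\tag{2}$$
The space $M(T)\cap\ker J$ misses $f$, so its dimension is at most $k-1$. By (F2), there is $B'\subseteq T$ with $1\le|B'|\le k-1$ whose vectors span $M(T)/JM(T)$. Thus $M(T)=M(B')+JM(T)$. Iterating and using nilpotency gives $M(T)=M(B')$, as in Nakayama's lemma.

Hence every maximal safe set belongs to one of the $\beta$ families
$$\mathcal T_B=\{T\text{ maximal safe}: M(T)=M(B\cup\{v\})\text{ for some }v\},\qquad |B|\le k-2 .$$
By (2), $|\mathcal T_B|\le n$.

Fix $B$. The cyclic subspaces of $M/M(B)$ form a rooted tree of depth at most $D$, in which the root is $0$ and the parent of $Z\neq0$ is $JZ$. By (F1), the intersection of two cyclic subspaces is their lowest common ancestor. Each $T\in\mathcal T_B$ gives a vertex $Z_T=M(T)/M(B)$. By (2) and maximality, these vertices are distinct and none is an ancestor of another.

Any $p\ge2$ of these vertices are therefore the leaves of a finite subtree of depth at most $D$. Some vertex $Z$ of that subtree has at least $p^{1/D}$ children. Choose one leaf descending from each child. Any two of the chosen subspaces intersect in $Z$, so by (2) the corresponding sets form a sunflower.

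Thus any $p\ge1$ members of $\mathcal T_B$ contain a sunflower with at least $p^{1/D}$ members. Remove such sunflowers until no member remains, and divide a unit charge equally among the members of each. If members are numbered in reverse order of removal, the $i$th receives at most $i^{-1/D}$. Splitting the sum at $\sqrt n$, we find that the number of sunflowers is at most
$$\sum_{i=1}^n i^{-1/D}\le\sqrt n+n^{1-1/(2D)}\le 2n^{1-1/(2D)}\le\frac{2Dn}{\ln n}.$$
The last step uses $e^{-x}\le1/(2x)$ with $x=(\ln n)/(2D)$. Summing over $B$ completes the proof. $\square$

**Theorem 2.** For all integers $2\le k\le n$ and $d\ge1$,
$$\frac1{\ln n}\left(\frac{n}{11\cdot2^dk}\right)^{k}\le\Pi_d(n,k)\le\frac1{\ln n}\left(\frac{11n}{k}\right)^{k}.\tag{3}$$
The upper bound is achieved with a real diagonal state matrix. The lower bound holds for a network with a scalar functional, and it holds for the number of distinct eigenvalues of the equivalent system. In particular, for fixed $d$ and fixed $k\ge2$,
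$$\Pi_d(n,k)=\Theta(n^k/\log n),\qquad \Pi_d(n,n)=2^{\Theta(n)}.$$

*Proof:* We begin with the upper bound. Apply Lemma 8 to each mode of the network, and replace each sunflower by the mode of Lemma 7. The indices of the original modes sum to at most $n$. Lemma 1 therefore gives an equivalent real diagonal system of order at most $4n^2\beta/\ln n$. Moreover,
$$\beta\le(n/k)^{k-2}\sum_{j=0}^n\binom nj(k/n)^j\le(n/k)^{k-2}e^k .$$
Since $4k^2\le4^k$ and $4e<11$, the upper bound follows.

The lower bound is less than one if $n<6k$, so assume $n\ge6k$. Let $D\ge1$ be the largest integer with $3k2^D\le n$. Let $\Gamma$ be the graph on the nonempty binary words of length at most $D$, in which two words are adjacent when neither is a prefix of the other. Call a word $w$ of length $D$ a *leaf*, and let $K(w)$ be the independent set of its nonempty prefixes.

Take disjoint copies $G_1,\dots,G_k$ of $\Gamma$, with combined vertex set $V$, and write $(j,w)$ for the word $w$ in copy $j$. Fix a set $\mathcal L$ of $\lfloor2^D/D\rfloor$ leaves. For $j<k$, let $\mathcal K_j$ consist of all $2^D$ sets $K(w)$ in copy $j$. Let $\mathcal K_k$ consist of the sets $K(\sigma)$, $\sigma\in\mathcal L$, in copy $k$.

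*Step 1: the network.* For each $\sigma\in\mathcal L$ we define a real mode. Let $R=\mathbb C[\zeta]/(\zeta^D)$, let $M=R^k$ with $R$-basis $g_1,\dots,g_k$, and let $J$ be multiplication by $\zeta$. The dimension is $kD$ and the width is $k$. Put $f=\zeta^{D-1}g_k$. For a word $w=w_1\cdots w_\ell$ and $j<k$, put
$$c_{(j,w)}=\zeta^{D-\ell}\Big(g_j+\sum_{i=1}^{\ell}w_i\zeta^{i-1}g_k\Big).$$
Put $c_{(k,w)}=0$ if $w\in K(\sigma)$, and $c_{(k,w)}=f$ otherwise.

For $j<k$, applying $J$ to $c_{(j,w)}$ deletes the last letter of $w$, and gives zero if $\ell=1$. Also $c_{(j,\rho1)}-c_{(j,\rho0)}=f$ for every possibly empty word $\rho$ of length less than $D$. Two adjacent words have prefixes $\rho0$ and $\rho1$ for some $\rho$, so every edge of $G_j$ is revealing. Every edge of $G_k$ is also revealing, since it has an endpoint outside $K(\sigma)$.

Now let $T$ be the union of $K(\sigma)$ in copy $k$ and one member of $\mathcal K_j$ for each $j<k$. Then $M(T)$ is the $R$-span of $k-1$ vectors of the form $g_j+\varphi_jg_k$ with $\varphi_j\in R$. An element of this span whose first $k-1$ coordinates vanish is zero. Hence $T$ is safe in the mode belonging to $\sigma$.

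The modes have total dimension at most $k2^D$, and $|V|<2k2^D$. Lemmas 1 and 3 turn them into an $n$-node network with geometric multiplicities at most $k$. In this network all edges of the $G_j$ are revealing, and all unions of one member from each $\mathcal K_j$ are safe.

*Step 2: property $(*)$ holds with $h_j=2^d$.* Let $L_0$ be a set of $2^d+1$ leaves. For $i=1,\dots,d+1$, let $\rho$ be the longest common prefix of $L_{i-1}$. Name the two words $\rho0,\rho1$ as $a_i,b_i$, in such a way that at least half of $L_{i-1}$ begins with $a_i$. Let $L_i$ be the set of those leaves. Inductively $|L_{i-1}|>2^{d-i+1}\ge1$, so every step is possible.

The word $a_i$ is a proper prefix of $a_{i'}$ and $b_{i'}$ for $i'>i$. It follows that the chosen words induce $H_{d+1}$. Each of them is a prefix of a leaf in $L_0$. An independent set consists of prefixes of its longest word, so it lies in $K(w)$ for some $w\in L_0$. This proves $(*)$.

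*Step 3: counting.* By Lemmas 1 and 6, an equivalent system of index at most $d$ has at least
$$\frac{\lfloor2^D/D\rfloor\,2^{D(k-1)}}{2^{dk}}\ge\frac{2^{(D-d)k}}{2D}\ge\frac1{3\ln n}\left(\frac n{6\cdot2^dk}\right)^k$$
distinct eigenvalues. Here we used $2^D>n/(6k)$ and $2D\le3\ln n$. Since $3\le(11/6)^k$, this proves (3).

Finally, taking $k=\lfloor n/(22\cdot2^d)\rfloor$ in (3) gives $\Pi_d(n,n)\geq\Pi_d(n,k)\ge2^k/\ln n$ for large $n$. In the other direction, each maximal safe set $T$ can be given its own one-dimensional mode, with $f=1$, $c_v=0$ on $T$, and $c_v=1$ elsewhere. Thus $\Pi_d(n,n)\le2^n$. $\square$

For diagonalizable $A$, the criterion in [3] describes the revealing sets by at most $n$ conditions of the form
$$\operatorname{rank}\mathbf{col}\{P_j,\,I_T,\,F_j\}=\operatorname{rank}\mathbf{col}\{P_j,\,I_T\},\tag{4}$$
with $P_j=A-\lambda_jI$ and $F_j=F$. One may try to cover general $A$ by adding further tests of this form. We allow arbitrary complex matrices $P_j,F_j$ with $n$ columns, which may depend on the network but not on $T$.

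**Corollary 1.** Let $2\le k\le n$. Over $n$-node networks with geometric multiplicities at most $k$, the worst-case number of tests (4) needed so that a set is revealing exactly when it passes all of them satisfies both bounds in (3) with $d=1$.

*Proof:* A test gives a mode with $J=0$ on $\mathbb C^{1\times n}$ modulo the row space of $P_j$. Here $c_v$ is the class of the $v$th unit row, and $f$ is the class of a generic combination of the rows of $F_j$, as in Lemma 1. The sets failing the test are the safe sets of this mode. The lower bound in Theorem 2 counts modes, so it applies.

Conversely, take a mode used in the upper bound, and let $C_j$ be the $n\times2$ matrix of its vectors $c_v$. Since $[n]$ is revealing, $f=F_jC_j$ for some row $F_j$. Let the rows of $P_j$ span the left kernel of $C_j$. Then (4) holds exactly when $f\in M(T)$. $\square$

**Remark 4.** The condition $k\ge2$ is needed. For a mode of width one with $Jf=0$, every safe $T$ has $M(T)\cap\ker J=0$, and hence $M(T)=0$. Each mode then has at most one maximal safe set, so $\Pi_d(n,1)\le n$.

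**Remark 5.** The lower bounds use scalar functionals, so they also apply to the entry-wise protection problem of [3]. For a functional with $r$ nonzero rows, one can treat each row separately and take a direct sum with disjoint spectra. This preserves the entry-wise blocking sets with at most $r$ times the upper bound in (3).

### C. Bounds for Problem 2

We now show that, for graphs, mutually nonadjacent obstructions are essentially the only cause of a large order. Let $\nu_d(G)$ be the largest number of vertex-disjoint induced $d$-obstructions in $G$ with no edges between them.

The upper bound below branches on a vertex whose neighborhood meets many obstructions. This technique comes from quasi-polynomial algorithms for independent sets [12], [13]; see also [14].

**Theorem 3.** Let $G$ have $n$ vertices, and let $\nu=\nu_d(G)$. Put $h=2d+2$ for finite $d$, and $h=4$ for $d=\infty$. Then
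$$(1+2/h)^{\nu}\le\operatorname{ord}_d(G)\le(n+1)^{\,2+h^2\nu\ln n}.$$

*Proof:* For the lower bound, let $G_1,\dots,G_\nu$ be the obstructions in the definition of $\nu$. Let $\mathcal K_j$ consist of all maximal independent sets of $G_j$, and put $h_j=|\mathcal K_j|-1$. Property $(*)$ is immediate. We have $|\mathcal K_j|=3$ for $P_4$, and $|\mathcal K_j|=d+2$ for $H_{d+1}$ by (1). Each factor in Lemma 6 is therefore at least $1+2/h$.

For the upper bound, Theorem 1 handles $\nu=0$, so assume $\nu\ge1$. Let $\tau(U)$ be the number of subsets of $U$ that induce a $d$-obstruction. Then $\tau(U)\le n^h$. We build a binary tree of pairs $(K,U)$, where $K$ is independent and $U$ is disjoint from $K$ and has no neighbor in $K$. The root is $(\emptyset,V(G))$, and a pair is a leaf when $\tau(U)=0$.

If $\tau(U)>0$, take a maximal collection of disjoint, mutually nonadjacent obstructions in $G[U]$. Their union $X$ has at most $h\nu$ vertices. By maximality, every obstruction in $G[U]$ meets $\mathcal N[v]$ for some $v\in X$. Choose $v\in X$ for which $\mathcal N[v]$ meets at least $\tau(U)/(h\nu)$ of them. The two children are
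$$(K,\ U\setminus\{v\})\qquad\text{and}\qquad(K\cup\{v\},\ U\setminus\mathcal N[v]).$$
The tree is finite because $U$ shrinks.

An independent set $T$ with $K\subseteq T\subseteq K\cup U$ satisfies the same inclusions in one child, according to whether $v\in T$. So every independent set lies in $K\cup U$ for some leaf.

Each addition to $K$ multiplies $\tau$ by at most $1-1/(h\nu)$, and $\tau\ge1$ before the last addition. Hence $|K|\le1+h^2\nu\ln n$. A leaf is determined by its set $K$, because the path to it takes the second child exactly when the branching vertex belongs to $K$. There are thus at most $(n+1)^{1+h^2\nu\ln n}$ leaves.

At a leaf, the vertices of $K$ are isolated in $G[K\cup U]$, so this graph has no induced $d$-obstruction. Theorem 1 realizes it by a real mode of index at most $d$ and dimension at most $n$. Extend this mode by setting $c_v=f$ outside $K\cup U$. Its safe sets are then the independent subsets of $K\cup U$. Combining the modes of all leaves by Lemma 1 realizes $G$ within the stated order. $\square$

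**Remark 6.** Fix $d$ and a class of graphs closed under taking induced subgraphs. If $\nu_d$ is bounded on the class, all its $n$-vertex graphs have realizations of order $n^{O(\log n)}$. Otherwise the class contains arbitrarily large disjoint unions of obstructions, and these require order $2^{\Omega(n)}$.

## VI. Illustrative Example

The exponential gap occurs in an ordinary consensus network. Fix $m,D\ge1$, and consider $n=2Dm+1$ followers of a known leader signal $u$:
$$\begin{aligned}
\dot s&=u-s,\\
\dot a^j_1&=u-a^j_1,\\
\dot a^j_i&=a^j_{i-1}-a^j_i&&(2\le i\le D),\\
\dot b^j_i&=(a^j_i-b^j_i)+(s-b^j_i)&&(1\le i\le D),
\end{aligned}\tag{5}$$
where $j\in[m]$. The interaction graph is acyclic, every weight is one, and each node listens to at most two others. The private functional is $z=s$.

The eigenvalue $-1$ has $m$ Jordan blocks of size $D$ and one of size one. The only other eigenvalue is $-2$, which is semisimple. So the index is $D$.

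**Proposition 1.** Let $1\le d<D$. Every system of index at most $d$ that is equivalent to (5) has at least
$$\left(\frac{D+1}{d+1}\right)^m$$
distinct eigenvalues.

*Proof:* Identify each variable with its coordinate row, and suppress the superscript $j$. Then
$$\mathcal O(\{a_i\})=\operatorname{span}\{a_1,\dots,a_i\},\qquad \mathcal O(\{b_i\})=\operatorname{span}\{b_i,\ a_i+s,\ a_1,\dots,a_{i-1}\}.$$
Thus $\{b_i,a_{i'}\}$ is revealing for $i'\ge i$, and $\{b_i,b_{i'}\}$ is revealing for $i'>i$. These pairs are the edges of a copy of $H_D$ in each of the $m$ branches.

Choose one of the sets (1) in each branch, and let $T$ be their union. Consider the state with $s=1$, with $a_i=-1$ in each branch where $K_i$ with $i\le D$ was chosen, and with all other entries zero. Every row of $\mathcal O(T)$ vanishes on this state, but $s$ does not. So $T$ is safe.

Finally, take $d+2$ of the sets (1), with indices $i_1<\dots<i_{d+2}$. The vertices $a_{i_l},b_{i_l}$ for $l\in[d+1]$ induce $H_{d+1}$, and the $l$th maximal independent set of this subgraph lies in $K_{i_l}$ for every $l\in[d+2]$. Hence $(*)$ holds with $h_j=d+1$, and Lemmas 1 and 6 give the result. $\square$

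For $D=3$ and $d=1$ the bound is $2^{(n-1)/6}$. With $m=20$, the network has 121 nodes and two distinct eigenvalues, while every equivalent diagonalizable system has more than a million. By the proof of Corollary 1, more than a million tests of the form (4) are needed to describe its blocking sets.

Taking $D=d+1$ shows that, for each fixed $d$, Jordan blocks of size $d+1$ can save exponentially many states over blocks of size at most $d$.

## VII. Conclusion

Diagonalizability costs nothing when the whole state is private, but it is a real restriction for general functionals. Reproducing all blocking sets by a diagonalizable system takes $\Theta(n^k/\log n)$ states in the worst case for a fixed multiplicity bound $k\ge2$, and exponentially many states without such a bound. These results concern the size of equivalent models and rank criteria. They are not lower bounds on the time needed to find one optimal blocking set.

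Two quantitative questions remain open. The exponential growth rate of $\Pi_1(n,n)$ is only shown here to lie between $2^{1/6}$ and $2$. We also do not know whether the upper bound in Theorem 3 can be made polynomial in $n$ for fixed $d$ and $\nu$.
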